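# The Narrowest Tracking Tube in State and Input Constrained Model Reference Adaptive Control with Bounded Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained model reference adaptive control (MRAC) lets the user prescribe a radius for the tracking error and a Euclidean bound for the input. This paper determines how small the radius can be when the state is measured with an error of at most $\delta$. The plant is linear and time-invariant, with at least two inputs, a known input matrix and bounded matched uncertainty. It starts on the reference trajectory, and the ideal control law is assumed to leave a fraction $\varepsilon\ge0$ of the input bound unused throughout the error tube. For small $\delta$ and $\varepsilon$, the least radius that a causal controller can guarantee for all such plants and references has exact order $\delta\sqrt{\ln(1/(\varepsilon+\delta))}$. Designs that keep an error set invariant for every value of their parameter estimates need a radius of order at least $\delta/\sqrt{\varepsilon+\delta^{2/3}}$. For $B=I_n$, $A_r=-aI_n$ and $\varepsilon=0$, the optimal radius is $\delta\sqrt{2n\ln(1/\delta)}$, up to a factor that tends to one as $\delta\to0$ and then $n\to\infty$.

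## I. Introduction

An adaptive controller for a safety-critical plant must respect state and actuator limits while it is still learning. Ghosh and Bhasin [1] address this problem for multivariable linear plants by combining a barrier Lyapunov function (BLF) [2] with a saturated controller based on [3]. They replace the state constraint by a tube of user-defined radius around the reference trajectory. They enforce the Euclidean input constraint channel by channel, so only the cube inscribed in the input ball is used. Two improvements suggest themselves: use the whole ball, and make the tube as narrow as the sensor permits. It is shown here that, as the ideal input approaches the actuator limit, no controller can do both.

Later work gives verifiable feasibility conditions for constrained tracking [4], [5]. Worst-case optimal adaptation has been studied through cost-to-come functions [6], $\ell_2$ gains [7] and the chasing of consistent models [8]. Ho [9] recently found the exact minimax peak for a scalar discrete-time plant with exact measurements and no input bound. These works do not determine the best tube under both saturation and sensor noise.

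The closest result comes from pursuit-evasion. Rote [10] showed that an evader whose position is known only approximately can gain a distance of order $t^{1/3}$ on an equally fast pursuer, while polyhedral speed limits keep the distance bounded. Klein and Suri [11] treat relative errors and faster pursuers. Transferred to MRAC with no actuator reserve, Rote's result gives a tube of order $\delta^{2/3}$, against an elementary lower bound of $\delta$. However, his evader makes a new hidden choice at every turn, whereas an uncertain plant is chosen once.

The contribution of this paper is to close that gap. Under Assumptions 1–3 below, with at least two inputs and small noise level $\delta$ and reserve $\varepsilon$, the optimal radius has order $\delta\sqrt{\ln(1/(\varepsilon+\delta))}$. For $B=I_n$, $A_r=-aI_n$ and $\varepsilon=0$, the leading constant is also found, asymptotically in $n$. The lower bound hides many sideways moves in the successive digits of one constant matrix. The upper bound uses least-squares weights that are just large enough to make a minimax problem convex-concave.

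Several ingredients are borrowed. Sideways moves appear in [10], and adversaries with orthogonal increments in [12]. Subtracting a data misfit from a worst-case cost is the idea of [6], [7]. Selective weights are used in [13], and log-determinant potentials in [14]. The comparison results in Lemma 2 and Theorem 1(iii)–(iv) adapt [10], [11].

Section II formulates the problem and analyzes nonadaptive feedback. Section III constructs the adversary and the controller. Section IV finds the sharp constant, and Section V concludes.

## II. Problem Formulation

The Euclidean norm and its induced norm are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The standard basis vectors are $\iota_i$, and $B^+=(B^TB)^{-1}B^T$. The letter $C$ denotes positive constants that depend only on the data $A_r,B,L,\alpha$ introduced below.

### A. Problem Statement

The plant, the measurement and the reference model are
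$$\dot x=Ax+Bu,\qquad \|y(t)-x(t)\|\le\delta,\qquad \dot x_r=A_rx_r+B_rr.$$
Here $x\in\mathbb R^n$, $u,r\in\mathbb R^m$, and $y$ is measurable. The matrix $A$ is unknown. The matrices $A_r,B,B_r$ are known, $A_r$ is Hurwitz, and $B$ has full column rank.

**Assumption 1.** $A+BK=A_r$ for some $K$ with $\|K\|\le L$, where $L>0$ is known. Also $B_r=BK_r$ with $K_r$ invertible.

Since $K_r$ is known, it is absorbed into $r$, so that $B_r=B$. The error $e=x-x_r$ then satisfies
$$\dot e=A_re+B(u-Kx-r).\tag{1}$$

**Assumption 2.** The signal $r$ is piecewise continuous, $\|x_r(t)\|\le\alpha$ for a known $\alpha>0$, and $x(0)=x_r(0)$.

**State Constraint:** As in [1], the bound $\|x\|\le\beta$ is imposed through the tube $\|e\|\le k$, where $k=\beta-\alpha$. All results concern this tube, with $0<k\le1$.

**Input Constraint:** After scaling, $u_{\max}=1$. The input lies in a set $U$, which is either the unit ball $\Omega_u$ or the inscribed cube $[-m^{-1/2},m^{-1/2}]^m$.

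**Assumption 3.** For a known reserve $\varepsilon\in[0,1/2]$, one has $Kx'+r(t)\in(1-\varepsilon)U$ whenever $\|x'-x_r(t)\|\le k$.

A controller that knew $K$ could apply $u=Kx_r+r$ and obtain $e\equiv0$. Hence these assumptions imply the feasibility assumption of [1], and the lower bounds also hold under that weaker assumption. The upper bounds use Assumption 3 in full.

**Control Objective:** A controller is any causal map from $(y,x_r,r)$ to measurable $U$-valued inputs. A radius $k$ is *achievable* if one controller, for all plants and references satisfying Assumptions 1–3, keeps $\|e\|\le k$ for as long as the noise bound holds. The aim is to find the infimum of the achievable radii, denoted

- $k^*$ for the ball;
- $k_{\rm sw}$ for the ball, when $K$ may be piecewise constant in time;
- $k_{\rm cube}$ for the cube.

A controller with internal state in a set $\Xi$ is of *barrier type* if, for some $\mathcal E$ with $0\in\mathcal E\subset\{\|e\|\le k\}$, the set $\mathcal E\times\Xi$ is forward invariant on every interval on which $K$ is constant and the above bounds hold. BLF arguments such as [1, Lemma 1] aim at this form of guarantee, since the Lyapunov function is finite for every parameter estimate. Concatenating intervals shows that a barrier-type design for the ball has $k\ge k_{\rm sw}$.

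### B. Classical Saturated Feedback

Fix $a>0$, with $a=1$ until Section IV, and define
$$\dot\zeta=-a\zeta+u-Kx-r,\qquad\zeta(0)=0.\tag{2}$$

**Lemma 1.** There are a constant $C_1\ge1$ and a signal $\eta$, computed causally from $y-x_r$, such that
$$\|\eta-\zeta\|\le\delta_1:=C_1\delta,\qquad \|e(t)\|\le C_1\sup_{s\le t}\|\zeta(s)\|,$$
and $\limsup\|e\|\le C_1\limsup\|\zeta\|$. If $A_r=-aI$ and $B=I$, one may take $C_1=1$.

*Proof.* Differentiating $B^+e-\zeta$ and $e-B\zeta$ gives
$$\zeta(t)=B^+e(t)-\int_0^t\exp(-a(t-s))B^+(A_r+aI)e(s)\,ds,$$
$$e(t)=B\zeta(t)+\int_0^t\exp(A_r(t-s))(A_r+aI)B\zeta(s)\,ds.$$
Both kernels are integrable. Define $\eta$ by the first formula, with $y-x_r$ in place of $e$. ∎

**Lemma 2.** For small $\delta$, $k_{\rm cube}\le C\delta$ and $k_{\rm sw}\le C\delta/\sqrt{\varepsilon+\delta^{2/3}}$.

*Proof.* For the cube, take $u_i=-m^{-1/2}\eta_i/\max\{|\eta_i|,\delta_1\}$. While $\|e\|\le k$, Assumption 3 makes $|\zeta_i|$ decrease whenever $|\zeta_i|\ge2\delta_1$.

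For the ball, take $u=-\eta/\max\{\|\eta\|,\delta_1\}$. While $\|e\|\le k$ and $\|\zeta\|\ge2\delta_1$,
$$\frac{d}{dt}\|\zeta\|\le-a\|\zeta\|+1-\varepsilon-\sqrt{1-\frac{\delta_1^2}{\|\zeta\|^2}}\le-a\|\zeta\|-\varepsilon+\frac{\delta_1^2}{\|\zeta\|^2}.$$
This is negative for $\|\zeta\|\ge C\delta/\sqrt{\varepsilon+\delta^{2/3}}$. In both cases, choose $k$ larger than $C_1$ times the resulting bound on $\|\zeta\|$. By Lemma 1, the error never reaches the boundary of the tube. ∎

## III. Proposed Methodology

In Sections III-A to III-C, $U=\Omega_u$ and $m\ge2$.

### A. Lower Bounds Using a Random Plant and Reference

Fix $\varrho>0$ with $2\varrho\sup_{t\ge0}\|\exp(A_rt)\|\le\min\{\alpha,1\}$. Fix $T_0\in(0,1]$ such that $\|x_r(0)\|\le\varrho$ and $\|r\|\le2$ imply $\|x_r(t)-x_r(0)\|\le\varrho/2$ on $[0,T_0]$.

Let $\sigma_1,\dots,\sigma_J$ be independent uniform signs, and let $\mathbb E_j$ be expectation given the first $j$ of them. Round $j$ is an interval $[t_{j-1},t_j)$, where $0=t_0\le\dots\le t_J\le T\le T_0$ and $T$ is deterministic. A quantity is *known in round $j$* if it depends only on $\sigma_1,\dots,\sigma_{j-1}$.

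The following are required to be known in round $j$: the time $t_j$, a continuous function $\chi$ on the round with values in $[0,1/4]$, and a unit vector $v_j\perp M_{j-1}$ in $\mathbb R^m$. Here
$$M_0=\iota_1,\qquad M_j=M_{j-1}+\sigma_jv_j,\qquad\text{so that }\|M_j\|^2=j+1.$$

The gain $K$ depends on the signs and satisfies $\|K\|\le\min\{L,1/8\}$. Two cases are allowed.

- *Constant case.* $K$ is constant in time. Put $\vartheta=T$.
- *Switching case.* On round $j$, $K$ is a constant determined by $\sigma_1,\dots,\sigma_j$. Let $\vartheta$ bound the length of a round.

The reference starts at a fixed point of norm at most $\varrho$. On round $j$ it is driven by
$$r=-(\mathbb E_{j-1}K)x_r+(1-\chi)M_{j-1}/\sqrt j.\tag{3}$$
Thus $r$ and $x_r$ are known in that round. After $t_J$, set $r=0$ and freeze $K$. Assumption 2 holds by the choice of $\varrho$ and $T_0$.

Put $C_A=\|A_r\|+L\|B\|$ and
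$$w=Kx_r+r,\qquad \tilde w=(K-\mathbb E_{j-1}K)x_r\ \text{ on round }j,\qquad z(t)=\int_0^t(w-u)\,ds.$$

**Lemma 3.** Let $k$ be achievable for the class of gains concerned. Suppose there are constants $c_j$ and $\delta'<\delta$ such that, whenever the input is known in each round, the following hold on round $j$:

(a) $\chi\ge\varepsilon+Lk+|M_{j-1}^T\tilde w|/\sqrt j+\|\tilde w\|^2$;

(b) $\|B\|\,\|z(t)-\mathbb E_{j-1}z(t)\|+2C_Ak\vartheta\le\delta'$;

(c) $\mathbb E_jz(t_j)-\mathbb E_{j-1}z(t_j)=c_j\sigma_jv_j$.

Then
$$\|B^+\|(1+C_AT)\,k\sqrt{J+1}\ \ge\ \sum_{j=1}^J\Big(c_j-\sqrt j\;\mathbb E\int_{t_{j-1}}^{t_j}\chi\,dt\Big).\tag{4}$$

*Proof.* *Admissibility.* By (3), the component of $w$ along $M_{j-1}$ is $1-\chi+M_{j-1}^T\tilde w/\sqrt j\ge1/2$. The orthogonal component has norm at most $\|\tilde w\|$. Since $\sqrt{p^2+q^2}\le p+q^2$ for $p\ge1/2$, condition (a) gives $\|w\|\le1-\varepsilon-Lk$. This implies Assumption 3 before $t_J$. Afterwards, $\|Kx'\|\le1/4$ throughout the tube.

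*Measurements.* Equation (1) gives
$$e(t)=-Bz(t)+\int_0^t(A_r-BK)e\,ds.\tag{5}$$
Divide each round into short intervals. At the start $s$ of such an interval in round $j$, set $y=\mathbb E_{j-1}x(s)$ and hold this value. This defines the closed loop step by step, and by causality the input is known in each round.

Suppose the noise bound holds before $s$ for all continuations of $\sigma_1,\dots,\sigma_{j-1}$. Then $\|e\|\le k$ on $[0,s]$ for all of them, and (5) and (b) give $\|x(s)-y(s)\|\le\delta'$. In the switching case, this uses the fact that the integral in (5) up to $t_{j-1}$ is known in round $j$. The speed $\|\dot x\|$ is bounded a priori on $[0,T]$, so sufficiently short holding intervals preserve $\|y-x\|\le\delta$. By induction, $\|e\|\le k$ on $[0,t_J]$. Hence, by (5),
$$\|z(t_J)\|\le\|B^+\|(1+C_AT)k.\tag{6}$$

*Accumulated error.* Let $Y_j=\mathbb E_jz(t_j)$. By (3) and (c),
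$$Y_j=Y_{j-1}+\int_{t_{j-1}}^{t_j}\Big((1-\chi)\frac{M_{j-1}}{\sqrt j}-u\Big)dt+c_j\sigma_jv_j.$$
The integral is known in round $j$, and $M_{j-1}^Tu\le\sqrt j$. Therefore
$$\mathbb E_{j-1}[M_j^TY_j]\ge M_{j-1}^TY_{j-1}+c_j-\sqrt j\int_{t_{j-1}}^{t_j}\chi\,dt.$$
Take expectations and sum. Since $Y_0=0$, $Y_J=z(t_J)$ and $\|M_J\|=\sqrt{J+1}$, inequality (6) yields (4). ∎

### B. Hiding the Signs in a Constant Plant

Fix an integer $1\le d\le m-1$ and $\gamma\in(0,1)$, and put
$$\Gamma=\frac1{(1-\gamma^d)\sqrt{1-\gamma^2}},\qquad\omega=\frac{\gamma^d}{(1-\gamma)^2}.$$
Assume $\omega<1$. Fix $\theta>0$ so small that $\sqrt n\,\Gamma\theta\le\min\{L,1/8\}$ and $n\Gamma^2\theta\le(1-\gamma)/16$. Let $c>0$.

A *stage* consists of $N$ consecutive rounds and uses one column $i$ of $K$. It requires a sign $\varsigma$, known at its start, such that $\phi=\varsigma\,\iota_i^Tx_r$ vanishes before the stage and lies in $[0,1]$ during it. Put $\Phi(t)=\int_0^t\phi\,ds$.

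Number the rounds of the stage by $l=1,\dots,N$, and index $\sigma,v,M$ accordingly. The letter $j$ still denotes the overall index of the round. Choose the unit vector $v_l$ in $\operatorname{span}\{\iota_1,\dots,\iota_{d+1}\}$, orthogonal to $M_{l-1}$ and to the preceding $d-1$ vectors of the stage, as far as these exist. This imposes at most $d$ linear conditions. Define
$$K\iota_i=\varsigma\,\theta\sum_{l=1}^N\gamma^l\sigma_lv_l.$$
Round $l$ ends when $\theta\gamma^l\Phi=c$. During it, take
$$\chi=\varepsilon+Lk+\omega f/\sqrt j+\Gamma^2f^2,\qquad f=\theta\gamma^l\phi.$$

**Lemma 4.** Consider $S$ stages on distinct columns, with all other columns of $K$ zero. Each stage may be preceded by one round of zero length. Suppose that $k$ is achievable for constant gains, $t_J\le T\le T_0$, $\varepsilon+Lk\le1/8$, and
$$\|B\|c\,\Gamma+2C_AkT<\delta.\tag{7}$$
Then
$$\|B^+\|(1+C_AT)k\ \ge\ \frac{(1-\omega)\,c\,SN}{\sqrt{SN+S+1}}-(\varepsilon+Lk)T-c.\tag{8}$$

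*Proof.* Let $\Delta_l=\theta\sum_{l'\ge l}\gamma^{l'}\sigma_{l'}v_{l'}$. In round $l$, the columns of earlier stages are known. The columns of later stages multiply coordinates of $x_r$ that have so far been zero. Hence
$$\tilde w=\phi\,\Delta_l,\qquad z-\mathbb E_{j-1}z=\Phi\,\Delta_l.$$
Condition (c) follows, with $c_j=c$ in the stages and $c_j=0$ in the rounds of zero length.

Any $d$ consecutive vectors of a stage are orthonormal. Summing in blocks of length $d$ gives $\|\Delta_l\|\le\theta\gamma^l\Gamma$. Together with (7), this proves (b). The choice of $\theta$ gives the required bounds on $K$ and $\chi$.

Since $v_{l+p}\perp M_{l+p-1}$,
$$M_{l-1}^Tv_{l+p}=-\sum_{s=0}^{p-1}\sigma_{l+s}v_{l+s}^Tv_{l+p}.$$
At most $\max\{p-d+1,0\}$ of these terms are nonzero. Thus
$$|M_{l-1}^T\Delta_l|\le\theta\gamma^l\sum_{p\ge d}(p-d+1)\gamma^p=\theta\gamma^l\omega,$$
which proves (a).

On round $l$, one has $\int f\,dt\le c$ and $f\le\theta\gamma^l$. Consequently
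$$\sqrt j\int\chi\,dt\le\sqrt J(\varepsilon+Lk)(t_j-t_{j-1})+\omega c+\sqrt J\,\Gamma^2\theta\gamma^lc.$$
The last terms sum to at most $\sqrt J\,c$ over all stages. Substituting in (4) and using $J\le SN+S$ gives (8). ∎

### C. Constraint Satisfaction Using Minimax Weighted Least Squares

Let $Z\ge\delta_1$ be a target bound for $\|\zeta\|$, and suppose $k=C_1Z+\delta\le1$. Set
$$g=\frac{\varepsilon}{2Z},\quad b=a+g,\quad\rho=r-g\eta,\quad h=\delta^2,\quad\mu=\exp(-bh),\quad\kappa=\frac{1-\mu}{b}.$$
Let $\bar y_j$ and $\bar\rho_j$ be the averages of $y$ and $\rho$ over $[jh,(j+1)h]$, with weight proportional to $\exp(bs)$. Let $\eta_j=\eta((j+1)h)$. At time $(j+1)h$ the controller selects $u_j\in\Omega_u$ and holds it for one period. On $[0,h)$ it applies zero.

For a candidate gain $\Theta\in\mathbb R^{m\times n}$, define $\zeta_0(\Theta)=0$ and
$$p_j(\Theta)=\mu\zeta_j(\Theta)-\kappa(\Theta\bar y_j+\bar\rho_j),\qquad\zeta_{j+1}(\Theta)=p_j(\Theta)+\kappa u_j.$$
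The map $p_j$ is affine with linear part $-\Theta\varphi_j$, where $\varphi_j=\mu\varphi_{j-1}+\kappa\bar y_j$ and $\varphi_{-1}=0$. With $\delta_2=2\delta_1+L\delta/a+3h$, define the nested compact convex sets
$$\mathcal S_j=\{\|\Theta\|\le L:\ \Theta\bar y_i+\bar\rho_i\in\Omega_u,\ \|p_i(\Theta)-\eta_i\|\le\delta_2\ \text{ for }0\le i\le j\}.$$
Given penalties $R_j$, the control law is
$$u_j\in\arg\min_{u\in\Omega_u}\ \max_{\Theta\in\mathcal S_j}\big[\|p_j(\Theta)+\kappa u\|^2-R_{j+1}(\Theta)\big],\tag{9}$$
with $u_j=0$ if $\mathcal S_j$ is empty.

For the analysis, let $q(0)=0$ and
$$\dot q=-bq+K(y-x)+g(\zeta-\eta),\qquad\text{so that }\|q\|\le L\delta/a+\delta_1.\tag{10}$$

**Lemma 5.** Suppose $\|\zeta\|\le Z$ on $[0,t]$. Then, whenever $(j+1)h\le t$,
$$K\in\mathcal S_j,\qquad\|\varphi_j\|\le\frac{\alpha+1}b,\qquad\|p_j(K)+q((j+1)h)-\eta_j\|\le\delta_1+3h.$$
Moreover, $\|\zeta(t)\|\le\|\zeta_{\lfloor t/h\rfloor}(K)\|+C\delta$.

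*Proof.* By (2) and (10), $\frac d{dt}(\zeta-q)=-b(\zeta-q)+u-Ky-\rho$. With $u_{-1}=0$, integration gives
$$\zeta(jh)-q(jh)-\zeta_j(K)=\kappa\sum_{i<j}\mu^{j-1-i}(u_{i-1}-u_i).$$
Summation by parts bounds the right side by $2\kappa\le2h$. This proves the residual bound, and hence $\|p_j(K)-\eta_j\|\le\delta_2$.

Lemma 1 gives $\|y-x_r\|\le k$ and $g\|\eta\|\le\varepsilon$. The first inequality bounds $\varphi_j$. Together with Assumption 3, the two inequalities give $Ky+\rho\in\Omega_u$, and averaging shows that $K\in\mathcal S_j$. The final claim follows from $\|\dot\zeta\|\le aZ+2$ between samples. ∎

Define $V_j=\max_{\Theta\in\mathcal S_{j-1}}[\|\zeta_j(\Theta)\|^2-R_j(\Theta)]$.

**Lemma 6.** If $\mathcal S_j\ne\emptyset$ and $\|p_j\|^2-R_{j+1}$ is a concave quadratic, then some $\Theta_j\in\mathcal S_j$ satisfies
$$V_{j+1}\le\mu^2\|\zeta_j(\Theta_j)\|^2-R_{j+1}(\Theta_j).$$

*Proof.* The objective in (9) is continuous, convex in $u$ and concave in $\Theta$, and both sets are compact and convex. By the minimax theorem [15], its min-max value $V_{j+1}$ equals its max-min value. Let $\Theta_j$ attain the latter. The input $u=\Theta_j\bar y_j+\bar\rho_j$ lies in $\Omega_u$ and gives $p_j(\Theta_j)+\kappa u=\mu\zeta_j(\Theta_j)$. ∎

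Concavity is obtained from the following weight. For a matrix $G\succ0$ and a vector $\varphi$, put
$$\lambda(G,\varphi)=1-\frac1{\max\{1,\varphi^TG^{-1}\varphi\}},\qquad G'=G+\lambda(G,\varphi)\varphi\varphi^T.$$
With $s=\varphi^TG^{-1}\varphi$, the rank-one update formulas give $\det G'/\det G=\max\{1,s\}$ and $\varphi^TG'^{-1}\varphi=\min\{1,s\}$. Therefore
$$G'\succeq\varphi\varphi^T,\qquad0\le\lambda(G,\varphi)\le\ln\det G'-\ln\det G.\tag{11}$$

The adaptive law starts from $G_0=\delta^2I_n$ and $R_0(\Theta)=\delta^2\|\Theta\|_F^2$. With $\lambda_j=\lambda(G_j,\varphi_j)$, it is
$$G_{j+1}=G_j+\lambda_j\varphi_j\varphi_j^T,\qquad R_{j+1}(\Theta)=R_j(\Theta)+\lambda_j\|p_j(\Theta)-\eta_j\|^2.\tag{12}$$

**Theorem 1.** Let $m\ge2$ and let Assumptions 1–3 hold. There are constants $c_0,C_0,\delta_0>0$, depending only on $A_r,B,L,\alpha$, such that the following statements hold for $0<\delta\le\delta_0$ and $0\le\varepsilon\le\delta_0$. Write $\ell=\ln(1/(\varepsilon+\delta))$.

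(i) $k^*\ge c_0\delta\sqrt\ell$.

(ii) For a suitable $Z$, the controller (9), (12) achieves a radius of at most $C_0\delta\sqrt\ell$. It also gives $\limsup_{t\to\infty}\|e(t)\|\le C_0\delta$.

(iii) $c_0\delta\le k_{\rm sw}\sqrt{\varepsilon+\delta^{2/3}}\le C_0\delta$. The lower bound applies to every barrier-type design for the ball.

(iv) $\delta\le k_{\rm cube}\le C_0\delta$.

*Proof.* (i) Let $k$ be achievable. One may assume $k\le\delta\sqrt\ell$. Use a single stage on the first column, with
$$x_r(0)=\varrho\iota_1,\quad\varsigma=1,\quad d=1,\quad\gamma=\tfrac14,\quad c=\frac\delta{4\|B\|},\quad N=\Big\lfloor\frac\ell{2\ln4}\Big\rfloor.$$
Then $\omega=4/9$ and $\Gamma<2$. Since $\phi\ge\varrho/2$ up to time $T_0$, the stage ends by
$$T=\frac{2c\,4^N}{\varrho\theta}\le\frac{C\delta}{\sqrt{\varepsilon+\delta}}\le C\sqrt\delta.$$
Thus $kT=o(\delta)$ uniformly in $\varepsilon$, and $\varepsilon T\le C\delta$. For small $\delta_0$, Lemma 4 applies and gives $Ck\ge\delta(\sqrt\ell-C)$. Since $\ell\ge\ln(1/(2\delta_0))$, the claim follows.

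(ii) Take $Z=D\delta\sqrt\ell$, with $D\ge C_1$ chosen below and $\delta_0$ small enough that $\ell\ge1$ and $k\le1$. Suppose $\|\zeta\|\le Z$ on $[0,t]$, and consider the steps completed by time $t$.

The quadratic part of $\|p_j\|^2-R_{j+1}$ is $\operatorname{tr}[\Theta(\varphi_j\varphi_j^T-G_{j+1})\Theta^T]$, which is nonpositive by (11). Lemma 6 and $R_{j+1}\ge R_j$ give
$$V_{j+1}\le V_j-(1-\mu^2)\|\zeta_j(\Theta_j)\|^2,\qquad V_0=0.\tag{13}$$
Put $\Lambda_j=\sum_{i<j}\lambda_i$. Since $K\in\mathcal S_{j-1}$,
$$\|\zeta_j(K)\|^2\le R_j(K)\le mL^2\delta^2+\delta_2^2\Lambda_j.\tag{14}$$
Summing (11) gives
$$\Lambda_j\le\ln\det(G_j/\delta^2)\le n\ln\Big(1+\frac{(\alpha+1)^2\Lambda_j}{(b\delta)^2}\Big).$$
Now $b\delta=\delta+\varepsilon/(2D\sqrt\ell)\ge\exp(-\ell)/(2D\sqrt\ell)$. Hence $\Lambda_j\le C(\ell+\ln D)+n\ln(1+\Lambda_j)$, and so $\Lambda_j\le C(\ell+\ln D)$, with $C$ independent of $D$.

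By (14) and Lemma 5, $\|\zeta(t)\|\le C\delta\sqrt{\ell+\ln D}$. For a large constant $D$ this is strictly less than $Z$. Thus $\|\zeta\|$ never reaches $Z$, and the radius $C_1Z+\delta$ is achieved.

By (14), $V_j\ge-R_j(K)$ is bounded below, so (13) gives $\zeta_j(\Theta_j)\to0$. Both $K$ and $\Theta_j$ lie in $\mathcal S_{j-1}$, whence $\|\zeta_j(K)-\zeta_j(\Theta_j)\|\le2\delta_2$. Lemmas 5 and 1 give the ultimate bound.

(iii) The upper bound is Lemma 2. For the lower bound, put $\nu=\sqrt{\varepsilon+\delta^{2/3}}$. One may assume that the achievable radius satisfies $k\le\delta/\nu\le\nu^2$.

Take $x_r(0)$, $\phi$ and $c$ as in (i). On round $j$, use $K=\nu\sigma_jv_j\iota_1^T$ with any unit $v_j\perp M_{j-1}$, and $\chi=(2+L)\nu^2$. End the round when $\nu\int_{t_{j-1}}^t\phi\,ds=c$. Its length is at most $\vartheta=2c/(\varrho\nu)$.

Here $\tilde w\perp M_{j-1}$, $\|\tilde w\|\le\nu$, $\|z-\mathbb E_{j-1}z\|\le c$ and $k\vartheta\le C\delta^{4/3}$. So (a)–(c) hold with $c_j=c$. Let $J=\lfloor\xi/\nu^2\rfloor$ for a small constant $\xi$. Then $T=J\vartheta\le C\xi\le T_0$ and $\sqrt J\chi\vartheta\le C\sqrt\xi\,c\le c/2$. Lemma 3 gives $Ck\ge cJ/\sqrt{J+1}$, which has order $\delta/\nu$.

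(iv) The upper bound is Lemma 2. Suppose $k<\delta$ is achievable. Take $x_r(0)=\varrho\iota_1$ and $r=0$, and compare $K=0$ with $K=\theta'\iota_1\iota_1^T$ for a small fixed $\theta'>0$. The measurement $y=x_r$ remains admissible for both plants, because $\|e\|$ cannot pass from $k$ to $\delta$. Both therefore receive the same input, and their values of $z(T_0)$ differ by at least $\theta'\varrho T_0/2$. By (5), both values have norm at most $Ck$. This is impossible for small $\delta$. ∎

Theorem 1 can be read as a rule for sizing the actuator. Fix a large $R$, ask for a tube of radius $R\delta$, and let $\delta\to0$. The least sufficient reserve is $\exp(-\Theta(R^2))$ for a constant plant. A barrier-type design needs a reserve of order at least $R^{-2}$.

## IV. An Example with a Sharp Constant

**Theorem 2.** Let $m=n\ge2$, $B=I_n$, $A_r=-aI_n$ and $\varepsilon=0$, and let Assumptions 1–3 hold. There is an absolute constant $C_*$ such that, for all $a,L,\alpha>0$,
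$$2n-C_*\sqrt{n\ln n}\ \le\ \liminf_{\delta\to0}\frac{(k^*)^2}{\delta^2\ln(1/\delta)}\ \le\ \limsup_{\delta\to0}\frac{(k^*)^2}{\delta^2\ln(1/\delta)}\ \le\ 2n.$$

*Proof of the lower bound.* Fix $d\le n-2$, $\gamma$ with $\omega<1$, and $\xi\in(0,1)$. Let $k\le\delta\ln(1/\delta)$ be achievable; larger radii already satisfy the claim. Take
$$x_r(0)=0,\qquad c=\frac{(1-\xi)\delta}\Gamma,\qquad N=\Big\lfloor\frac{(1-\xi)\ln(1/\delta)}{\ln(1/\gamma)}\Big\rfloor.$$
Run stages on the columns $i=d+2,\dots,n$ in order, so that $S=n-d-1$. Precede the stage on column $i$ by a round of zero length with $v_j=\iota_i$, and let $\varsigma$ be the sign drawn in that round. This is allowed because the $i$th coordinate of $M$ has been zero until then. Afterwards that coordinate equals $\varsigma$.

Row $i$ of $K$ vanishes. By (3), $\phi=\varsigma\,\iota_i^Tx_r$ is therefore zero before the stage and obeys
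$$\dot\phi=-a\phi+(1-\chi)/\sqrt j$$
during it. At time $s\le2/(3a)$ after the start of the stage, $\phi\ge s/(2\sqrt J)$ and $\Phi\ge s^2/(4\sqrt J)$.

Each stage ends when $\Phi=c/(\theta\gamma^N)=O(\delta^\xi)$, and $J=O(\ln(1/\delta))$. For small $\delta$, all stages thus end by $T=\delta^{\xi/3}$. In particular, $kT=o(\delta)$ and (7) holds. Apply (8), let $\delta\to0$, and then let $\xi\to0$:
$$\liminf_{\delta\to0}\frac{(k^*)^2}{\delta^2\ln(1/\delta)}\ge(n-d-1)(1-\omega)^2(1-\gamma^d)^2\,\frac{1-\gamma^2}{\ln(1/\gamma)}.$$

For large $n$, choose $\ln(1/\gamma)=\sqrt{(\ln n)/n}$ and $d=\lceil2\sqrt{n\ln n}\rceil$. Then $\gamma^d\le n^{-2}$ and $\omega=O(1/n)$, and the last fraction is at least $2-2\sqrt{(\ln n)/n}$. This proves the bound for large $n$. Enlarging $C_*$ covers the remaining values. ∎

*Proof of the upper bound.* The law (12) treats $q$ as additional noise, which would cost a factor depending on $L/a$. Here $g=0$, so (10) gives $\|\dot q\|\le2L\delta$, and $q$ can instead be estimated as a slowly varying bias.

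Fix $\tau\in(0,1)$ and group the steps into blocks of $\lceil\tau/h\rceil$. Below, $C_\tau$ denotes constants that may also depend on $\tau$. Take
$$Z=(1+\tau)^2(1+4L\tau)\,\delta\sqrt{2n\ln(1/\delta)}.$$

*Modified law.* Let $X=[\Theta\ \ \hat q]$ with $\hat q\in\mathbb R^m$, and let $\psi_j=(\varphi_j^T,-1)^T$. Maintain a nonnegative quadratic $P_j(\Theta,\hat q)$ with quadratic part $\operatorname{tr}(XG_jX^T)$, starting from
$$P_0=\delta^2\|\Theta\|_F^2+\tau^{-2}\|\hat q\|^2,\qquad G_0=\operatorname{diag}(\delta^2I_n,\tau^{-2}).$$
Obtain $P_{j+1}$ from $P=P_j$ by three operations.

1. If step $j$ starts a block, replace $P$ by $\min_{q'}P(\Theta,q')+\tau^{-2}\|\hat q\|^2$.
2. Replace $P$ by $\mu^2P+(1-\mu^2)P_0$.
3. Add $\lambda_j\|p_j(\Theta)+\hat q-\eta_j\|^2$, where $\lambda_j=\lambda(G,\psi_j)$ and $G$ is the matrix after operation 2.

Operation 1 replaces $G$ by the block diagonal matrix formed from the Schur complement of its last entry and $\tau^{-2}$. All three operations preserve $G\succeq G_0$. Use (9) with
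$$R_j(\Theta)=(1+\tau)^2\min_{\hat q}P_j(\Theta,\hat q).$$
Suppose $\|\zeta\|\le Z$ on $[0,t]$, and consider the steps completed by time $t$.

*Invariance.* Since $G_{j+1}\succeq\psi_j\psi_j^T$ and $G_{j+1}\succeq G_0$,
$$\|\Theta\varphi_j\|\le\|X\psi_j\|+\|\hat q\|\le(1+\tau)\sqrt{\operatorname{tr}(XG_{j+1}X^T)}.$$
Minimizing over $\hat q$ shows that $\|p_j\|^2-R_{j+1}$ is concave. Also $R_{j+1}\ge\mu^2R_j$. Lemma 6 gives $V_{j+1}\le\mu^2V_j$, so $\|\zeta_j(K)\|^2\le R_j(K)$.

*Penalty of the true gain.* Redefine $\Lambda_j=\sum_{i<j}\mu^{2(j-1-i)}\lambda_i$. Let $\pi_j=2-\mu^2$ if step $j$ starts a block, and $\pi_j=1-\mu^2$ otherwise. Then
$$\sum_{i<j}\mu^{2(j-1-i)}\pi_i\le1+\frac1{1-\exp(-2a\tau)}.\tag{15}$$
Evaluate $P_{j+1}$ at $\Theta=K$, with $\hat q$ equal to the value of $q$ at the start of the block containing step $j$. Call the result $Q_{j+1}$, and put $Q_0=P_0(K,0)$. For $h\le\tau$, Lemma 5 bounds the residual in operation 3 by $\delta_3=(1+4L\tau)\delta+3h$. Hence
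$$Q_{j+1}\le\mu^2Q_j+C_\tau\delta^2\pi_j+\delta_3^2\lambda_j.$$
By (15),
$$\|\zeta_j(K)\|^2\le(1+\tau)^2\big(C_\tau\delta^2+\delta_3^2\Lambda_j\big).\tag{16}$$

*Total weight.* Operation 1 does not increase $\operatorname{tr}G$, operation 2 multiplies $G-G_0$ by $\mu^2$, and $\|\psi_j\|\le C$. Thus $\operatorname{tr}(G_j-G_0)\le C\Lambda_j$. It follows that $H_j=\ln\det G_j-\ln\det G_0$ satisfies
$$0\le H_j\le2n\ln(1/\delta)+(n+1)\ln(1+C\Lambda_j).\tag{17}$$

Operation 1 lowers $\ln\det G$ by $\ln(\tau^2G_{n+1,n+1})\le\ln(1+C\Lambda_j)$. Operation 2 lowers it by at most $(n+1)\ln\mu^{-2}\le C(1-\mu^2)$. Operation 3 raises it by at least $\lambda_j$, by (11). Using $H_j\ge0$, these facts give
$$\Lambda_{j+1}-H_{j+1}\le\mu^2(\Lambda_j-H_j)+C\pi_j\ln(2+\Lambda_j).$$
Let $\bar\Lambda$ be the largest $\Lambda_j$ up to time $t$. By (15) and (17),
$$\bar\Lambda\le2n\ln(1/\delta)+C_\tau\ln(2+\bar\Lambda).$$
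Hence $\bar\Lambda\le(2n+o(1))\ln(1/\delta)$ as $\delta\to0$, uniformly in $t$, the plant, the reference and the noise.

Now (16) and Lemma 5 give $\|\zeta(t)\|\le(1+o(1))Z/(1+\tau)<Z$. Thus $\|\zeta\|$ never reaches $Z$, and $k^*\le Z+\delta$ for small $\delta$. Letting $\tau\to0$ completes the proof. ∎

## V. Conclusion

Under Assumptions 1–3, the inscribed cube used in [1] permits a tube of the order of the sensor error. With two or more inputs, admitting ideal inputs from the whole ball raises the optimal radius to order $\delta\sqrt{\ln(1/(\varepsilon+\delta))}$ for small $\delta$ and $\varepsilon$. As both tend to zero, barrier-type designs cannot attain this order, because their guarantee also covers switching plants. The matching controller samples quickly and stores a growing list of convex constraints, and no claim is made about its efficiency. A fixed-memory implementation, and the exact constant for a fixed dimension or a general pair $(A_r,B)$, remain open.
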